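# A Short Derivation of the Safe and Stable Filter under Relaxed Barrier–Lyapunov Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the closed-form solution of the filter of Wang, Margellos and Papachristodoulou, a quadratic program built from a Control Barrier Function (CBF) and a Control Lyapunov Function (CLF). Under their relaxed compatibility condition, one formula gives the optimal controller at every state, even where the constraint normals are parallel or zero. The original ten-case analysis is replaced by one scalar equation and an observation about intervals. The formula corrects a sign error and an omitted case in the original statement, and it characterizes the equilibria.

For locally Lipschitz data and a CBF that is positive at the origin, we also prove local asymptotic stability, local Lipschitz continuity at non-zero interior states under strict complementary slackness, a pointwise Lipschitz bound at the origin under the small control property, and safety when zero is a regular value of the CBF.

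## 1. Introduction

Safety and stability are commonly enforced together by a filter, which returns the input closest to a nominal one subject to a CBF constraint and a CLF constraint. Since these can conflict, the filter of [2] softens the CLF constraint. Stability of the origin may then be lost and undesired equilibria may appear [3], [4]. Wang, Margellos and Papachristodoulou [1] keep the CLF constraint hard and let its decay rate vanish on the boundary of the invariant set. They also make the CBF decay rate a decision variable, as in [5]. Their central theorem solves this filter in closed form, and their equilibrium and continuity results rest on it.

Solving such a filter means projecting a point onto the intersection of two half-spaces. The derivations known to us distinguish which constraints are active, and they either exclude linearly dependent normals or treat them through further cases. Table 1 lists the closest ones. The active-set approach is extended to any number of constraints in [7].

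**Table 1.** Closed-form solutions for two affine constraints.

| Work | Dependent or zero normals | Form of the solution |
|---|---|---|
| This work | Included | One formula |
| [1] | Separate sub-cases | Four active sets, ten regions |
| [2, Theorem 3] | Excluded | Three branches |
| [4, Theorem 1] | Separate sub-cases | Four active sets, subdivided |
| [8, Propositions 29.22–29.23] | Five further feasible cases | Four regions for independent normals |

In this work, we do not enumerate active sets. We handle the CLF constraint by projection, so that the CBF multiplier is determined by the zero of an increasing scalar function, and we write this zero down. The proof uses no result of [1], no necessary optimality conditions and no constraint qualification. The resulting formula has no branches, so the continuity analysis needs neither a gluing argument nor a sensitivity theorem.

Several ingredients are known. Dualizing one constraint and solving a monotone scalar equation is the classical way to project onto a simplex [10]. For dependent normals, Ouyang [9, Theorem 4.6] showed by a case analysis that two successive projections suffice; we reprove this in a few lines. Our treatment of vanishing denominators follows the one-constraint argument in [6, Proposition 2]. To our knowledge, the single formula of Theorem 2 has not appeared before.

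Some statements of [1] are false as printed, and we prove them in corrected form.

- The closed form has a sign error and omits some boundary states. The list of equilibria inherits both defects.
- Lipschitz continuity at the origin holds in the pointwise sense, but can fail on every neighbourhood of the origin.
- Forward invariance needs zero to be a regular value of the CBF.

We also state two hypotheses that [1] uses tacitly: Lipschitz continuity of the constraint data, and compactness of the sublevel sets that serve as regions of attraction. Feasibility and the closed form need no added hypothesis. The sum-of-squares design method of [1] is a separate matter and is not considered.

Section 2 fixes the setting. The filter is solved and analyzed in Section 3. Section 4 gives examples that justify the corrections, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $[r]_+=\max\{r,0\}$. **A quotient with zero denominator is defined to be zero.** The nearest-point projection onto a non-empty closed convex set $H$ is denoted by $P_H$. If $H=\{z:r+c^\top z\le0\}$ is non-empty, then
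$$
P_H(y)=y-\frac{[r+c^\top y]_+}{\|c\|^2}\,c. \tag{1}
$$
This includes $c=0$, when $H$ is the whole space. An extended class-$\mathcal K$ function is continuous, strictly increasing and zero at zero.

### 2.2 Control Barrier & Lyapunov Functions

Let $\mathcal X\subseteq\mathbb R^n$ contain the origin, and consider
$$
\dot x=f(x)+g(x)u,\qquad x\in\mathcal X,\quad u\in\mathbb R^m,
$$
with $f,g$ locally Lipschitz and $f(0)=0$. For a differentiable function $h$, put $\mathcal L_fh=\nabla h^\top f$, $\mathcal L_gh=\nabla h^\top g$ and $\dot h(u)=\mathcal L_fh+\mathcal L_gh\,u$. The argument $x$ is usually omitted.

**Definition 1.** A differentiable function $b$ is a *CBF* if some locally Lipschitz feedback $u$ achieves $\dot b(u)+\alpha(b)\ge0$ on $\mathcal X$, for an extended class-$\mathcal K$ function $\alpha$.

The set to be kept invariant is $\mathcal B=\{x\in\mathcal X:b(x)\ge0\}$. As in [1], $\mathrm{Int}(\mathcal B)$ and $\partial\mathcal B$ stand for $\{b>0\}$ and $\{b=0\}$.

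**Definition 2.** A differentiable, locally positive definite function $V$ is a *CLF* if there are a continuous positive definite function $\gamma$ and a locally Lipschitz feedback $u_V$ with
$$
\dot V(u_V)+\gamma\le0\quad\text{on }\mathcal X. \tag{2}
$$

**Definition 3 (Relaxed Compatibility [1]).** The pair $b,V$ satisfies the *relaxed compatibility condition* if there is a locally Lipschitz feedback $u_b$ with
$$
\dot b(u_b)\ge0,\qquad \dot V(u_b)\le0\quad\text{on }\partial\mathcal B. \tag{3}
$$

## 3. Safety and Stability Filter

### 3.1 Problem statement and motivating example

Fix a CBF $b$, a CLF $V$, a weight $p>0$ and a locally Lipschitz nominal controller $\pi$ with $\pi(0)=0$. Let $\beta$ be of extended class $\mathcal K$, with $\beta(b)\le1$ on $\mathcal X$. The filter of [1] is
$$
\begin{aligned}
(u^*,s^*)=\ &\arg\min_{u\in\mathbb R^m,\ s\in\mathbb R}\ \tfrac12\|u-\pi\|^2+\tfrac p2(s-1)^2\\
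\text{subject to}\quad&F_1(u,s):=\dot b(u)+s\,\alpha(b)\ge0,\\
&F_2(u):=\dot V(u)+\beta(b)\gamma\le0.
\end{aligned} \tag{4}
$$
Set $F_b=F_1(\pi,1)$, $F_V=F_2(\pi)$, and
$$
z=\begin{bmatrix}u-\pi\\ \sqrt p\,(s-1)\end{bmatrix},\qquad
a=\begin{bmatrix}\mathcal L_gb^\top\\ \alpha(b)/\sqrt p\end{bmatrix},\qquad
c=\begin{bmatrix}\mathcal L_gV^\top\\0\end{bmatrix}.
$$
Then (4) asks for the point $z^*$ of least norm in $G\cap H$, where
$$
G=\{z:F_b+a^\top z\ge0\},\qquad H=\{z:F_V+c^\top z\le0\}.
$$
We abbreviate
$$
A=\|a\|^2,\qquad C=\|c\|^2,\qquad k=a^\top c,\qquad \Delta=AC-k^2\ge0.
$$
The normals $a,c$ are linearly dependent exactly when $\Delta=0$. This already happens in the benchmark used in [1].

**Example 1.** On $\mathcal X=\mathbb R^2\setminus\{(0,4)\}$, let
$$
\dot x=x+u,\qquad V=\gamma=\|x\|^2,\qquad b=\|x-(0,4)\|^2-4,
$$
with $\alpha(r)=r$ and $\beta=\tanh$. Conditions (2) and (3) hold with $u_V=-2x$ and $u_b=-x$. The normal $c$ vanishes at the origin, and the two normals are parallel at $(0,2)$ and $(0,6)$.

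**Theorem 1.** Under relaxed compatibility, (4) is feasible and has a unique solution at every $x\in\mathcal X$.

*Proof.* If $b=0$, take $u=u_b$ and any $s$. If $b\ne0$, take $u=u_V$. Then $F_2\le(\beta(b)-1)\gamma\le0$, and $F_1=0$ can be solved for $s$ because $\alpha(b)\neq0$. Thus $G\cap H$ is non-empty, closed and convex, so it has a unique point of least norm. ∎

### 3.2 Equilibrium Characterization

We begin with the main result.

**Theorem 2.** Under relaxed compatibility, the solution of (4) at every $x\in\mathcal X$ is
$$
u^*=\pi+\lambda\,\mathcal L_gb^\top-\mu\,\mathcal L_gV^\top,\qquad s^*=1+\frac{\lambda\,\alpha(b)}p, \tag{5}
$$
where
$$
t_0=-\frac{F_b}A,\qquad
t_1=t_0+\frac{k\,[F_V+kt_0]_+}{\Delta},\qquad
\lambda=[t_1]_+,\qquad
\mu=\frac{[F_V+k\lambda]_+}C. \tag{6}
$$

*Proof.* By (1), the point $w=\lambda a-\mu c$ equals $P_H(\lambda a)$. We must show that $w=z^*$.

Suppose $\Delta>0$. The continuous, piecewise affine function
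$$
\varphi(t):=F_b+a^\top P_H(ta)=A(t-t_0)-\frac kC\,[F_V+kt]_+
$$
is increasing, since its only possible slopes are $A$ and $\Delta/C$. Put $e=[F_V+kt_0]_+$. Then $[F_V+kt_1]_+=e(1+k^2/\Delta)=eAC/\Delta$, so
$$
\varphi(t_1)=\frac{Ake}\Delta-\frac kC\cdot\frac{eAC}\Delta=0.
$$
Hence $\varphi(\lambda)\ge0$, which means $w\in G$, and $\lambda\varphi(\lambda)=0$. For every $z\in G\cap H$,
$$
\|z\|^2\ \ge\ \|z\|^2-2\lambda(F_b+a^\top z)\ \ge\ \|w\|^2-2\lambda\varphi(\lambda)\ =\ \|w\|^2,
$$
where the second inequality is $\|z-\lambda a\|^2\ge\|w-\lambda a\|^2$ expanded. Thus $w=z^*$.

Suppose $\Delta=0$. Then $t_1=t_0$, so $\lambda a=P_G(0)$. The vectors $a,c$ lie on a line through $0$. So does $z^*$, because projecting onto that line preserves both constraints and does not increase the norm. On this line, $G$ and $H$ are intervals containing $z^*$. Therefore $\lambda a=P_G(0)$ lies between $0$ and $z^*$, and $w=P_H(\lambda a)$ lies between $\lambda a$ and $z^*$. It follows that $w\in G\cap H$ and $\|w\|\le\|z^*\|$, so $w=z^*$. ∎

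The description by critical regions can be recovered from this formula. We include it for comparison with [1]; the later proofs do not use it.

**Corollary 1.** Assume relaxed compatibility, and let $N_b=kF_V-CF_b$ and $N_V=AF_V-kF_b$. The following regions cover $\mathcal X$, and $u^*$ takes the stated value on each.

| Region | Conditions | $u^*$ |
|---|---|---|
| $\mathcal R_1$ | $F_b\ge0,\ F_V\le0$ | $\pi$ |
| $\mathcal R_2$ | $A>0,\ F_b\le0,\ N_V\le0$ | $\pi-(F_b/A)\,\mathcal L_gb^\top$ |
| $\mathcal R_3$ | $C>0,\ F_V\ge0,\ N_b\le0$ | $\pi-(F_V/C)\,\mathcal L_gV^\top$ |
| $\mathcal R_4$ | $\Delta>0,\ N_b\ge0,\ N_V\ge0$ | $\pi+(N_b\,\mathcal L_gb^\top-N_V\,\mathcal L_gV^\top)/\Delta$ |

*Proof.* On the first three regions, the points $0$, $P_G(0)$ and $P_H(0)$, respectively, are feasible and hence optimal. If $\Delta>0$ and $N_V\ge0$, then (6) gives $t_1=N_b/\Delta$. On $\mathcal R_4$ we thus have $\lambda=N_b/\Delta$ and $\mu=N_V/\Delta$.

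Outside the first three regions, $z^*$ is neither $P_G(0)$ nor $P_H(0)$. This is impossible for two intervals on a line, so $\Delta>0$. Next, $t_1>0$, since otherwise $z^*=P_H(0)$. Finally, $N_V>0$, since otherwise $\lambda=t_0$, $\mu=0$ and $z^*=P_G(0)$. Hence $x\in\mathcal R_4$. ∎

**Remark 1.** Number the ten regions of [1] in their printed order. Within $\mathcal X$, regions 1, 3, 5 and 10 lie in $\mathcal R_1$, regions 2 and 9 lie in $\mathcal R_2$, and region 4 lies in $\mathcal R_3$. The controllers agree on all seven. Regions 6–8 come from a linear system whose right-hand side has $F_V$ in place of $-F_V$. When they are derived with the correct sign, region 6 becomes $\mathcal R_4\setminus\partial\mathcal B$, and regions 7 and 8 lie in $\mathcal R_3$. The case of two active constraints with independent normals on $\partial\mathcal B$ is not treated in [1].

We turn to the closed loop $\dot x=f+gu^*$.

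**Theorem 3.** Assume relaxed compatibility and $0\in\mathcal B$. The set of closed-loop equilibria in $\mathcal B$ is
$$
\{0\}\ \cup\ \{x\in\partial\mathcal B:\ f+g(\pi+\lambda\,\mathcal L_gb^\top-\mu\,\mathcal L_gV^\top)=0\},
$$
and both constraints are active at every equilibrium on $\partial\mathcal B$.

*Proof.* At the origin, $F_b=\alpha(b(0))\ge0$ and $F_V=0$, so $u^*(0)=\pi(0)=0$. The CLF constraint gives
$$
\dot V(u^*)\le-\beta(b)\gamma<0\quad\text{on }\mathrm{Int}(\mathcal B)\setminus\{0\}, \tag{7}
$$
which rules out equilibria there. On $\partial\mathcal B$, substitute (5). At a boundary equilibrium, $\dot b$, $\dot V$, $\alpha(b)$ and $\beta(b)$ all vanish, so $F_1=F_2=0$. ∎

At a boundary equilibrium, the two active constraints determine $z^*\in\mathrm{span}\{a,c\}$. They give $z^*=-F_Vc/C$ if $\Delta=0<C$, $z^*=-F_ba/A$ if $C=0<A$, and $z^*=0$ if $A=C=0$. These correspond to the three families of equilibria in [1]. For $\Delta>0$ they give a fourth family, with $z^*=(N_ba-N_Vc)/\Delta$.

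### 3.3 Continuity Analysis

**Assumption 1.** The set $\mathcal X$ is open, $b(0)>0$, and $\nabla b,\nabla V,\alpha,\beta,\gamma$ are locally Lipschitz.

We use two conditions from [1].

**Definition 4.** *Strict Complementary Slackness* (SCS) holds if $\mathcal L_fV+\gamma<0$ at every $x\ne0$ where $\mathcal L_gV=0$.

**Definition 5.** The *Small Control Property* (SCP) holds if some locally Lipschitz feedback $u_c$ with $u_c(0)=0$ achieves $\dot V(u_c)+\gamma\le0$ near the origin.

**Theorem 4.** Let relaxed compatibility and Assumption 1 hold.

1. Under SCS, $u^*$ is locally Lipschitz on $\mathrm{Int}(\mathcal B)\setminus\{0\}$.
2. Under SCP, there is a constant $K$ such that $\|u^*(x)-u^*(0)\|\le K\|x\|$ for all $x$ near the origin.

*Proof.* (1) On $\mathrm{Int}(\mathcal B)$ we have $A\ge\alpha(b)^2/p>0$ and, by the Cauchy–Schwarz inequality, $\Delta\ge C\alpha(b)^2/p$. Near a point where $C>0$, no denominator in (6) vanishes, so (5) is locally Lipschitz. At a non-zero point where $C=0$, we have $k=0$, and SCS gives $F_V<0$. Near that point, both $F_V+kt_0$ and $F_V+k[t_0]_+$ are negative. Hence $u^*=\pi+[t_0]_+\mathcal L_gb^\top$ there, which is locally Lipschitz.

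(2) At the origin, $F_1(u_c,1)=\alpha(b(0))>0$, so $(u_c,1)$ is feasible nearby. Optimality gives $\|u^*-\pi\|\le\|u_c-\pi\|$. Both $u_c$ and $\pi$ are $O(\|x\|)$, and the claim follows. ∎

The property in part (2) is called point-Lipschitz continuity in [11].

The controller can be discontinuous on $\partial\mathcal B$ (Section 4.1), so solutions are understood as locally absolutely continuous curves in $\mathcal X$. Invariance and stability refer to all solutions, and attraction to all solutions defined on $[0,\infty)$.

**Lemma 1.** Let relaxed compatibility and Assumption 1 hold, and suppose $\nabla b\ne0$ on $\partial\mathcal B$. Then $\mathcal B$ and $\mathrm{Int}(\mathcal B)$ are forward invariant.

*Proof.* Fix $y\in\partial\mathcal B$ and work in a small neighbourhood of $y$. Since $\nabla b(y)\ne0$, the distance from $x$ to $\partial\mathcal B$ is $O(|b(x)|)$. By (3) and Lipschitz continuity, there is $K>0$ with
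$$
\dot b(u_b)\ge-K|b|,\qquad F_2(u_b)\le K|b|.
$$
Since $y\ne0$ and $\beta(b(y))=0$, (2) gives $F_2(u_V)\le-\delta$ near $y$, for some $\delta>0$.

We restore feasibility by mixing with this strictly feasible input, a standard device [12]. Let $\theta=K|b|/\delta$, which is at most $1$ near $y$, and let $\bar u=(1-\theta)u_b+\theta u_V$. Then $F_2(\bar u)\le0$, and $\dot b(\bar u)\ge-K'|b|$ for a constant $K'$. Where $b\ne0$, the pair $(\bar u,\bar s)$ with $\bar s=K'|b|/\alpha(b)$ is therefore feasible. Comparing costs yields $|s^*|\le|\bar s|+O(1)$. Since $\alpha(b)=O(|b|)$,
$$
\dot b(u^*)\ge-|s^*\alpha(b)|\ge-L|b|
$$
for a constant $L$. Where $b=0$, the same bound is just the CBF constraint. By Grönwall's inequality, $b$ can neither reach zero from above in finite time nor pass from zero to negative values. ∎

**Theorem 5.** Let relaxed compatibility and Assumption 1 hold. Then the origin is locally asymptotically stable. If $l>0$ and $\mathcal O_l=\{x\in\mathcal X:V(x)\le l\}$ is compact and disjoint from $\partial\mathcal B$, then $\mathcal O_l$ is a forward invariant region of attraction. Under SCS and SCP, each point of such a set starts exactly one solution on $[0,\infty)$.

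*Proof.* By (7), $V$ is non-increasing along solutions in the open set $\mathrm{Int}(\mathcal B)$, so the origin is stable. Consider a solution that remains for all time in a compact subset of $\mathrm{Int}(\mathcal B)$. If it stayed away from the origin, (7) would force $V\to-\infty$. It therefore comes arbitrarily close to the origin and, by stability, converges to it. This proves local asymptotic stability.

Next, $\mathcal O_l\subset\mathrm{Int}(\mathcal B)$. Otherwise $\mathcal O_l\cap\{b\le0\}=\mathcal O_l\cap\{b<0\}$ is compact and non-empty. A minimizer $y$ of $V$ on this set also minimizes $V$ on the open set $\{b<0\}$. Then $\nabla V(y)=0$, and (2) forces $y=0$, contradicting $b(0)>0$. Hence $\mathcal O_l$ is forward invariant by (7), and the first paragraph gives attraction.

Under SCS and SCP, Theorem 4 makes the closed-loop field continuous on $\mathrm{Int}(\mathcal B)$, so solutions from the compact invariant set $\mathcal O_l$ exist for all time. They are unique because the field is locally Lipschitz away from the origin and no solution can leave the origin. ∎

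## 4. Examples

### 4.1 Benchmark Case

We return to Example 1.

*The sign error.* Let $\pi=0$ and $x=(0,7)$. Here $b=5$, $F_b=47$, $k=84$ and $F_V>0$, so $x$ lies in the sixth region of [1]. The multipliers printed for that region satisfy $k\lambda_1-C\lambda_2=F_V$. The resulting input has $F_2=F_V+k\lambda_1-C\lambda_2=2F_V>0$ and is infeasible.

*The missing equilibria.* Let $\pi=0$ and $x\in\partial\mathcal B$. The point $P_H(0)$ corresponds to $u=-x$. This input gives $\dot x=0$, so it satisfies the CBF constraint and is optimal. Every point of the circle $\partial\mathcal B$ is thus an equilibrium. The three families in [1] require $\Delta=0$ and contain at most two of these points.

*Discontinuity on the boundary.* Let $\pi=(x_2,0)-x$. On $\partial\mathcal B$, the closed-loop velocity is the projection of $(x_2,0)$ onto the cone
$$
\{v:\ x_1v_1+(x_2-4)v_2\ge0,\quad x_1v_1+x_2v_2\le0\}.
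$$
At $(0,6)$ this projection is $(6,0)$. For $x_2>4$, the two inequalities imply $x_1v_1\ge0$, so the projection is $0$ at nearby boundary points with $x_1<0$. The invariance proof in [1] relies on a Lipschitz closed loop on $\partial\mathcal B$, which is why Lemma 1 needs a different argument.

### 4.2 Polynomial System

On $\mathbb R^2$, let
$$
\dot x_1=x_2-2x_1^3,\qquad \dot x_2=u,\qquad V=\tfrac12\|x\|^2,\qquad \gamma=x_1^4+x_2^2,
$$
with $\alpha(r)=r$ and $\beta=\tanh$. The feedback $u_V=-x_1-x_2$ gives $\dot V+\gamma=-x_1^4$, so (2), SCS and SCP hold.

*Theorem 4(2) does not extend to a neighbourhood.* Take $b=1-V$ and $\pi=0$. The feedback $u_V$ also verifies Definitions 1 and 3. On $\mathcal B$, the CLF constraint implies $F_1(u,1)\ge0$, so
$$
u^*=-\frac{[x_1x_2-2x_1^4+\beta(b)\gamma]_+}{x_2}.
$$
As $t\downarrow0$, we have $u^*(t,0)=0$ and $u^*(t,t^2)=-t+O(t^2)$. The two states are at distance $t^2$, so $u^*$ is not Lipschitz on any neighbourhood of the origin.

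*Lemma 1 needs a regular boundary.* Take $b=h^3$ with $h=1-5x_1+x_2$. This is a CBF, since the input can impose $\dot h=-h/3$. As $\nabla b=0$ on $\partial\mathcal B$, condition (3) holds with $u_b=u_V$. Near the boundary point $(1,4)$, choose $\pi$ to be the largest input allowed by the CLF constraint:
$$
\pi=\frac{2x_1^4-\beta(b)\gamma}{x_2}-x_1.
$$
This input also maximizes $\dot b$ among those allowed, so $u^*=\pi$ there. At $(1,4)$ we find $\dot h=-21/2$, and the solution leaves $\mathcal B$.

## 5. Conclusion

Under relaxed compatibility, the filter of [1] is solved at every state by (5)–(6). For independent normals the proof checks one zero of an increasing function, and for dependent normals it compares points on a line. The critical regions, the equilibria and, under Assumption 1 and SCS, Lipschitz continuity at non-zero interior states follow in a few lines each. The proof of Theorem 2 uses only that $G\cap H$ is non-empty, so (6) solves any feasible least-norm problem with two affine inequality constraints.
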